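# Multistage 2-SAT Has No Truly Subcubic Kernel in Variables Plus Stages, Unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage 2-SAT asks for satisfying assignments of $\tau$ consecutive 2-CNF formulas on $n$ variables, with at most $d$ variables changing from one stage to the next. Fluschnik gave a kernel with $O(n^2\tau)$ clauses and a quadratic lower bound in $n+\tau$. We close this gap: unless NP ⊆ coNP/poly, there is no kernel of size $O((n+\tau)^{3-\varepsilon})$, even for $d=1$. Under the same assumption, the optimal exponent is $q+1$ for Multistage $q$-SAT and $2$ for Multistage 2-Coloring. With $d$ part of the input, we extend the conditional lower bound to every finite constraint language containing equality and all constants. That bound is tight whenever a single stage is polynomial-time solvable. Unconditionally, we construct clause-minimal no-instances with $d=1$ and $\Omega(n^2\tau)$ clauses for all $\tau\ge C\log n$, and show that this density requires logarithmically many stages.

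## 1 Introduction

A 2-CNF formula on $n$ variables can have quadratically many clauses, but if it is unsatisfiable, then $O(n)$ of them already prove it [1]. In the multistage model [8, 13], one solves a sequence of instances and requires consecutive solutions to be similar. We ask how far such a sequence of formulas can be shrunk. The following problem is due to Fluschnik [9].

> **Multistage $q$-SAT (M$q$SAT)**
> **Input:** $q$-CNF formulas $\phi_1,\dots,\phi_\tau$ over a set $X$ of $n$ variables, and an integer $d\ge0$.
> **Question:** Can one choose a satisfying assignment $f_i\colon X\to\{0,1\}$ of each $\phi_i$ so that $f_i$ and $f_{i+1}$ always differ on at most $d$ variables?

We write $m$ for the largest number of clauses in a stage.

**Motivation.** Removing repeated clauses and unused variables gives a kernel with $O(\min\{n^q,m\}\cdot\tau)$ clauses [9, Section 7.2]. For $q=2$, the same paper excludes sizes $O(n^{2-\varepsilon}f(\tau))$, $O((n+m+\tau)^{2-\varepsilon})$, and $(n+m)^{O(1)}$, unless NP ⊆ coNP/poly.

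These bounds leave room for a kernel with $O(n^2+n\tau)$ clauses, which would keep one dense formula and a sparse one for each further stage. Such a kernel looks especially plausible for $d=1$. In that case neighboring stages constrain almost the same assignment, and the first two lower bounds do not apply. We show that even then nothing substantial can be saved.

**Our Contributions.** Table 1 lists the resulting exponents for the parameter $n+\tau$.

| Problem | Upper bound | Lower bound in [9] | Lower bound here |
|---|---|---|---|
| M2SAT | $3$ [9] | $2$ | $3$, even for $d=1$ |
| M$q$SAT, $q\ge3$ | $q+1$ [9] | $q$ | $q+1$, even for $d=1$ |
| Multistage 2-Coloring | $2$ | – | $2$, even for $d=1$ |
| Multistage CSP($\Gamma$), non-redundancy $\Theta(n^\rho)$ | $\rho+1$ if CSP($\Gamma$) ∈ P | – | $\rho+1$, with $d$ unbounded |

*Table 1. Kernel exponents regarding $n+\tau$. Lower bounds assume NP ⊄ coNP/poly. The language $\Gamma$ is finite and contains equality and all constants.*

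Theorem 3.1 says more than the table. Unless NP ⊆ coNP/poly, the bound $\min\{n^q,m\}\cdot\tau$ has the optimal exponent for every polynomial relation among $n$, $m$, and $\tau$.

Theorem 4.1 treats other constraints over any finite domain. For polynomial-time solvable languages with equality and constants, and under the same assumption, it is essentially optimal to delete implied constraints in each stage separately.

Theorem 5.1 needs no complexity assumption. For $d=1$ and $\tau\ge C\log n$, rules that only delete clauses cannot improve the $O(n^2\tau)$ bound for M2SAT by more than a constant factor, whatever their running time. For $d=1$ and $\tau=o(\log n)$, in contrast, every no-instance contains one with $n^{1+o(1)}$ clauses.

**Related Work.** The closest earlier results are those of [9] quoted above. Fluschnik and Kunz [10] introduced Multistage 2-Coloring. They observed a polynomial kernel in $n+\tau$ and conditionally excluded one in $n$. Multistage Vertex Cover likewise has no polynomial kernel in the solution size alone, unless NP ⊆ coNP/poly [11]. We reuse three devices from [9, 10]: exhausting the budget by forced changes, freezing a variable by a persistent disequality, and tying an auxiliary variable to different values in consecutive stages.

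Our conditional bounds use the method of Fortnow and Santhanam [12], as refined by Dell and van Melkebeek [6]. Indexing instances by $q$-tuples follows Dell and Marx [5]. Selecting an instance by a binary identifier goes back to Dom, Lokshtanov, and Saurabh [7].

The added difficulty here is that a dense stage must be consulted using only logarithmically many further stages, with one change each. We achieve this with binary trees, which play a similar role in the lower bound for fault-tolerant reachability [2].

Non-redundancy was defined by Bessiere, Carbonnel, and Katsirelos [3]; see [4] for its relation to single-stage kernelization. The idea that a non-redundant formula stores one bit per constraint also underlies lower bounds for learning [3] and streaming [14].

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. Logarithms are binary.

**Satisfiability.** Clauses are nonempty. The constraints $u=v$ and $u\ne v$ on Boolean variables each abbreviate two 2-clauses. *Multistage 2-Coloring* is the case of M2SAT in which all constraints are disequalities. A *transition* is a pair of consecutive stages.

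**Kernelization.** A *compression* is a polynomial-time map from instances to equivalent instances of an arbitrary fixed language. Its size is the bit length of its output. Every kernelization is a compression.

We need the following lemma with advice, so we recall its short proof.

**Lemma 2.1 ([6, 12]).** *Let $L$ be NP-complete, let $Q$ be a language, and let $t=t(s)$ be polynomially bounded. Suppose that a polynomial-time algorithm, with polynomial advice depending only on $s$, does the following for all large $s$. It maps any $t$ strings of length $s$ to a string of length less than $t$, which is in $Q$ if and only if some input string is in $L$. Then NP ⊆ coNP/poly.*

*Proof.* Let $U$ be a nonempty set of length-$s$ strings outside $L$. There are fewer than $2^t$ outputs, so some output outside $Q$ has at least $(|U|/2)^t$ preimages in $U^t$. At least $|U|/2$ different strings occur in these preimages.

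Start with all length-$s$ strings outside $L$, and repeatedly remove the strings covered in this way. We obtain at most $s+1$ outputs such that a string is outside $L$ if and only if it occurs in a tuple mapped to one of them. With these outputs as further advice, the complement of $L$ is in NP/poly. ∎

## 3 From Quadratic to Cubic with One Allowed Change

This section proves that the kernels of [9] have optimal exponents.

**Theorem 3.1.** *Fix integers $q\ge2$ and $\alpha,\beta,\gamma\ge1$, and let $\varepsilon>0$. Unless NP ⊆ coNP/poly, the following hold even for $d=1$.*

1. *M$q$SAT has no compression of size $O(p^{\min\{q\alpha,\beta\}+\gamma-\varepsilon})$, where $p$ is the least positive integer with $n\le p^\alpha$, $m\le p^\beta$, and $\tau\le p^\gamma$.*
2. *Multistage 2-Coloring has no compression of size $O(p^{\alpha+\gamma-\varepsilon})$, where $p$ is the least positive integer with $n\le p^\alpha$ and $\tau\le p^\gamma$.*

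*In particular, the two problems have no kernels of size $O((n+\tau)^{q+1-\varepsilon})$ and $O((n+\tau)^{2-\varepsilon})$, respectively.*

We arrange many instances of an NP-complete language in a table. Rows correspond to possible clauses and columns to periods of time. A solution must name an entry and hold a copy of it in a few variables that never change. We describe the verification of this copy by *checks*, translate checks into *tests*, and translate tests into stages. The first two steps are stated generally enough for Section 4.

### 3.1 From Instances to Checks

Fix an NP-complete language $L$ and a constant $r\ge1$. For $h\ge1$, let $N=2^h$ and $\Omega=(\{0,1\}^h)^r$. Let $H\subseteq\Omega$ be nonempty. For Theorem 3.1, only $H=\Omega$ is needed.

A *check* on a set of *control bits* has three parts:

- a *guard*, which is a nonempty conjunction of conditions $y=b$, with $y$ a control bit and $b\in\{0,1\}$;
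- a *pointer*, which is a tuple of $rh$ control bits, read as an element of $\Omega$;
- a *forbidden set* $F$, where $F\subseteq H$ or $F=\Omega$.

An assignment *passes* the check if the guard is false or the pointer is not in $F$. It is *proper* for a list of checks if all their pointers are in $H$.

**Construction 1.** Let $H=\{\eta_0,\dots,\eta_{M-1}\}$ and $T=2^\theta$. We are given strings $x_{i,j}\in\{0,1\}^s$ for $0\le i<M$ and $0\le j<T$. By the Cook–Levin theorem, we can compute a 3-CNF formula $\chi$ on $s$ bits $x$ and auxiliary bits, such that $x$ extends to a satisfying assignment exactly when $x\in L$.

Put $\mu=rh$. The control bits are the variables of $\chi$, bits $\sigma_1,\dots,\sigma_\mu$, a $\theta$-bit register $J$, and $\mu$-bit registers $e^0,\dots,e^\mu$.

Let $G$ be a guard, let $e$ and $o$ be registers, and let $P$ map $H$ to strings of the length of $o$. We define a list $\mathrm{Lookup}(G,e,o,P)$. For each position $l$ of $o$ and each $b\in\{0,1\}$, it contains the check with guard $G\wedge(o_l=b)$, pointer $e$, and forbidden set
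$$\{\eta\in H: P(\eta)_l\ne b\}.$$

Create the following checks.

1. For each clause of $\chi$, and each of the unit clauses expressing $e^0=\eta_0$, take the negated clause as guard, $e^0$ as pointer, and $\Omega$ as forbidden set.
2. For $l\in[\mu]$ and $b\in\{0,1\}$, add $\mathrm{Lookup}(\sigma_l=b,\ e^{l-1},\ e^l,\ \eta_i\mapsto\eta_{(2i+b)\bmod M})$.
3. For $0\le j<T$, add $\mathrm{Lookup}(J=j,\ e^\mu,\ x,\ \eta_i\mapsto x_{i,j})$.

By repeating conditions, give every guard exactly $g=\theta+3$ conditions. ◇

There are $\ell=(s+h+\theta)^{O(1)}$ control bits and $T\cdot(s+h+\theta)^{O(1)}$ checks. The exponents depend only on $L$.

**Lemma 3.2.** *If some $x_{i,j}$ is in $L$, then a proper assignment passes all checks. If any assignment passes all checks, then some $x_{i,j}$ is in $L$.*

*Proof.* If $e\in H$, then $\mathrm{Lookup}(G,e,o,P)$ is passed exactly when $G$ is false or $o=P(e)$. The checks in step 1 are passed exactly when their clauses hold.

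(⇒) Let $x_{i,j}\in L$. Set $J=j$ and $x=x_{i,j}$, and satisfy $\chi$. Let $\sigma_1\cdots\sigma_\mu$ be the binary representation of $i$, which exists since $M\le2^\mu$. Set $e^0=\eta_0$ and compute the other registers according to step 2. They all lie in $H$, and $e^\mu=\eta_i$. Hence all checks are passed.

(⇐) Step 1 gives $x\in L$ and $e^0\in H$. By induction, step 2 gives $e^l\in H$ for every $l$. Write $e^\mu=\eta_i$. Step 3 gives $x=x_{i,J}$. ∎

### 3.2 From Checks to Tests

Let variables range over a finite set $D\supseteq\{0,1\}$. A control bit is read as $0$ if its value is $0$, and as $1$ otherwise. For each $i\in[r]$, fix two different values $c_i,\bar c_i\in D$. For Theorem 3.1, we use $D=\{0,1\}$, $c_i=1$, and $\bar c_i=0$.

A *test* is a list of equations $A=B$, each side being a variable or a constant. Unless stated otherwise, it is *passed* if at most one equation fails.

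**Construction 2.** Consider a check with guard $(y_1=b_1)\wedge\dots\wedge(y_g=b_g)$ and pointer $e=(e_1,\dots,e_r)$. Write $e_{i,l}$ for bit $l$ of $e_i$.

For each $i\in[r]$, introduce *gadget variables* $u^i_1,\dots,u^i_g$, and $z^i_\nu$ for all binary strings $\nu$ of length at most $h$. Identify the root, indexed by the empty string, with $u^i_g$. Let $u^i_0$ denote the constant $c_i$. The variables $z^i_\nu$ with $|\nu|=h$ are *leaves*.

For each $i\in[r]$, create these tests.

- For $l\in[g]$, a *guard test* with the equations $y_l=1-b_l$ and $u^i_{l-1}=u^i_l$.
- For $l\in[h]$ and $b\in\{0,1\}$, a *tree test* with the equation $e_{i,l}=1-b$ and the equations $z^i_\nu=z^i_{\nu b}$ for all $\nu$ of length $l-1$. ◇

There are $k=r(g+2h)$ tests with $O(N+g)$ equations in total. The number of equations in each test is the same for all checks.

Given Boolean values of the control bits, we define *canonical values* of the gadget variables. Set $u^i_l=c_i$ if the first $l$ conditions of the guard hold. Set $z^i_\nu=c_i$ if the guard holds and $\nu$ is a prefix of $e_i$. All other gadget variables with superscript $i$ get the value $\bar c_i$.

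**Lemma 3.3.** *If all tests are passed and the guard is true, then $z^i_{e_i}=c_i$ for all $i\in[r]$. The canonical values pass all tests.*

*Proof.* If the guard is true, the first equation of every guard test fails. So the second one holds, and the root of tree $i$ has value $c_i$. Likewise, the first equation of the tree test with $b=e_{i,l}$ fails, so all its other equations hold. The value $c_i$ therefore propagates along the prefixes of $e_i$.

Now take the canonical values. If the first equation of a guard test fails, then $y_l=b_l$, and so $u^i_{l-1}=u^i_l$. If the first equation of a tree test fails, then $e_{i,l}=b$. In that case $\nu$ is a prefix of $e_i$ exactly when $\nu b$ is, so all other equations hold. If the first equation holds, then all $z^i_{\nu b}$ in the test equal $\bar c_i$, and at most one $z^i_\nu$ does not. ∎

### 3.3 From Tests to Stages

A transition with $d=1$ can perform one test, however many equations it has. The canonical values are sparse, so few stages are needed to prepare for the next check.

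**Construction 3.** Let $q\ge1$. Take a list of checks with $r=q$ and $H=\Omega$, and their Boolean tests. All checks share the same gadget variables.

Each control bit and gadget variable $v$ gets a *twin* $v'$. To *lock* $v$ in a stage means to add $v\ne v'$ to that stage. The constants are represented by two variables $\mathbf0$ and $\mathbf1$ that are twins of each other. Every stage locks $\mathbf0$ and all control bits, and contains the clause $(\neg\mathbf0)$.

Add one *probe* variable for each equation position in the $k$ tests. The probes are also shared by all checks. To *tie* a probe $w$ to $A$ means to add $w\ne A'$.

Each check gets a *window* of stages $0,\dots,k$ with the following constraints.

1. All gadget variables are locked throughout the window.
2. The probe of an equation $A=B$ in test $j$ is tied to $A$ in stages $0,\dots,j-1$, and to $B$ in stages $j,\dots,k$.
3. For each $(v_1,\dots,v_q)$ in the forbidden set, every stage contains $(\neg z^1_{v_1}\vee\dots\vee\neg z^q_{v_q})$.

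Between consecutive windows, insert $8k$ *idle* stages that have only the constraints common to all stages. Set $d=1$. ◇

The instance has $n=O(N+g+\ell)$ and $m=O(N^q+g+\ell)$, and it uses $O(g+h)$ stages per check.

**Lemma 3.4.** *The instance has a solution if and only if some assignment of the control bits passes all checks.*

*Proof.* (⇒) A variable locked in both stages of a transition cannot change there, since its twin would have to change too. So the control bits never change, and the gadget variables are constant within each window.

In the transition from stage $j-1$ to stage $j$ of a window, the probe of every failing equation of test $j$ changes. Hence all tests are passed. If the guard is true, Lemma 3.3 gives $z^i_{e_i}=1$ for all $i$. By item 3, $e$ is not forbidden.

(⇐) Keep the control bits at a passing assignment. In each window, use the canonical values, and give twins and probes their prescribed values. By Lemma 3.3, at most one probe changes per transition. A clause from item 3 could fail only if the guard were true and the pointer forbidden, which is not the case.

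It remains to connect the windows. Consider the assignment that keeps the control bits, sets all gadget variables and probes to $0$, and sets the twins accordingly. In any stage of a window, at most $q(g+h)\le k$ gadget variables are $1$, and at most two probes per test are $1$. Counting twins, that stage is at distance at most $4k$ from this assignment.

The end of a window is thus at distance at most $8k$ from the start of the next. The idle stages allow these changes to be made one at a time. ∎

*Proof of Theorem 3.1.* We may assume $\varepsilon<1$. For part 1, put $\kappa=\min\{q\alpha,\beta\}$. For a large integer constant $C$, let
$$\lambda=C\lceil\log(s+1)\rceil,\qquad p_0=2^{q\lambda},\qquad h=\kappa\lambda,\qquad\theta=q\gamma\lambda .$$
Then $N\le p_0^\alpha$, $N^q=p_0^\kappa\le p_0^\beta$, and $T=p_0^\gamma$. The number $t=N^qT=p_0^{\kappa+\gamma}$ is polynomially bounded in $s$.

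Apply Constructions 1–3 to $t$ strings of length $s$. This takes polynomial time. By Lemmas 3.2 and 3.4, the result is a yes-instance exactly when one of the strings is in $L$.

Its parameter satisfies $p\le\pi p_0$, where $\pi=O((s+\lambda)^B)$ and $B$ does not depend on $C$. The assumed compression therefore has output length
$$O\big((\pi p_0)^{\kappa+\gamma-\varepsilon}\big)\le t\cdot O\big(\pi^{\kappa+\gamma}p_0^{-\varepsilon}\big).$$
Choose $C$ with $qC\varepsilon>B(\kappa+\gamma)$. Then this length is less than $t$ for all large $s$, and Lemma 2.1 applies.

For part 2, run the same argument with $q=1$ and $\beta=\alpha$. Write each clause $(\neg z^1_v)$ as $z^1_v\ne\mathbf1$. All constraints except $(\neg\mathbf0)$ are now disequalities. That clause can be dropped: $\mathbf0$ never changes, and complementing all assignments preserves both the disequalities and the numbers of changes.

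The final statement is the case $\alpha=\gamma=1$ and $\beta=q$. ∎

**Remark 3.5.** Part 1 holds for every fixed $d\ge1$: add $d-1$ variables that unit clauses force to alternate. Part 2 is tight. Reject if some stage is not bipartite, and otherwise keep a spanning forest of each stage. This leaves fewer than $n\tau$ edges.

**Remark 3.6.** Taking $\alpha=\beta=\gamma=1$ shows that the optimal exponent regarding $n+m+\tau$ is $2$ for every $q\ge2$, unless NP ⊆ coNP/poly. The last remark of [9, Section 7] announces exponent $q$ for this parameter. For $q\ge3$, that conflicts with the $O(qm\tau)$ kernel in the same section.

## 4 From Clauses to Constraint Languages

We next replace $n^q$ by a quantity that is defined for all constraint types.

Let $\Gamma$ be a finite set of relations over a finite domain $D\supseteq\{0,1\}$. A *$\Gamma$-formula* is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$, and CSP($\Gamma$) is its satisfiability problem. *Multistage CSP($\Gamma$)* is defined like M$q$SAT, with $\Gamma$-formulas and assignments into $D$.

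A formula is *non-redundant* if each constraint has a *witness*, an assignment that violates it and satisfies all others. Let $\operatorname{NRD}(n)$ be the largest number of constraints in a non-redundant $\Gamma$-formula on $n$ variables.

**Theorem 4.1.** *Let $\Gamma$ contain equality and the unary relation $\{c\}$ for each $c\in D$. Consider Multistage CSP($\Gamma$) with $d$ part of the input.*

1. *Fix integers $\alpha,\gamma\ge1$ and let $\varepsilon>0$. Unless NP ⊆ coNP/poly, there is no compression of size $O(\operatorname{NRD}(p^\alpha)\cdot p^{\gamma-\varepsilon})$, where $p$ is the least positive integer with $n\le p^\alpha$ and $\tau\le p^\gamma$.*
2. *If CSP($\Gamma$) is polynomial-time solvable, there is a kernel of size $O(\operatorname{NRD}(n)\cdot\tau\log n)$.*

Let $r^*$ be the largest arity in $\Gamma$. The function NRD is nondecreasing and is $O(n^{r^*})$. Unary constraints show that $\operatorname{NRD}(n)\ge n$.

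**Observation 4.2.** *For integers $j\ge1$ and $n\ge2r^*$, we have $\operatorname{NRD}(jn)\le(2j)^{r^*}\operatorname{NRD}(n)$.*

*Proof.* In a non-redundant formula on $jn$ variables, keep the constraints that lie within a uniformly random set of $n$ variables. The result is non-redundant. Each constraint survives with probability at least $((n-r^*)/(jn))^{r^*}\ge(2j)^{-r^*}$. ∎

Take a largest non-redundant formula on *data variables* $a_v$, $v\in\{0,1\}^h$, and fix a witness for each constraint. Classify the constraints by their relation $R$ and by the tuple $c\notin R$ that their witness assigns to their variables. There are constantly many classes.

Choose a largest class and discard one member. Let $r$ be the arity of $R$, and let $H\subseteq\Omega$ be the set of index tuples of the remaining members. For large $h$:

- (H1) $|H|\ge\operatorname{NRD}(N)/C_\Gamma$ for a constant $C_\Gamma$.
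- (H2) For each $e\in H$, some assignment has $(a_{e_1},\dots,a_{e_r})=c$ and satisfies all constraints of $H\setminus\{e\}$.
- (H3) Some assignment satisfies all constraints of $H$, namely the witness of the discarded member.

Use the entries $c_i$ of $c$ in Construction 2, with any values $\bar c_i\ne c_i$.

Two things differ from Section 3. Witnesses may be far apart, so we need large budgets between windows. We must also connect the leaves to the data variables using only equations.

For the latter we use the *link test*. For each $i\in[r]$ and $v\in\{0,1\}^h$, it contains
$$z^i_v=\bar c_i,\qquad z^i_v=a_v,\qquad a_v=\delta\quad\text{for each }\delta\in D\setminus\{\bar c_i\}.$$
It is passed if at most $rN(|D|-1)$ equations fail, counted with multiplicity.

**Lemma 4.3.** *The link test is passed if and only if $z^i_v\in\{\bar c_i,a_v\}$ for all $i$ and $v$.*

*Proof.* With brackets denoting indicators, the number of failing equations for $i$ and $v$ is
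$$|D|-1+[z^i_v\ne\bar c_i]+[z^i_v\ne a_v]-[a_v\ne\bar c_i].$$
This equals $|D|-1$ if $z^i_v\in\{\bar c_i,a_v\}$, and is at least $|D|$ otherwise. ∎

**Construction 4.** Take the checks of Construction 1 for $H$. Each has its $k$ tests, followed by the link test as test $k+1$. Add one probe per equation position. All checks share the probes, gadget variables, and data variables.

Call the gadget and data variables *light*. Extend each light variable to a block of $\Delta=r|D|$ copies. Let $W$ be the total number of probes and variables in these blocks. Extend each control bit to a block of $W+1$ copies. Every stage requires the members of each block to be equal.

Each check gets a window of stages $0,\dots,k+1$. The probe of an equation $A=B$ in test $j$ must equal $A$ before stage $j$, and $B$ from stage $j$ on. All stages of the window also contain the following *data constraints*:

- if $F\subseteq H$, the constraint $R(a_{e_1},\dots,a_{e_r})$ for each $e\in F$;
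- if $F=\Omega$, the constraint $a_v=\bar c_1$ for each $v$.

Concatenate the windows. Give each transition an *allowance*. It is $1$ for tests $1,\dots,k$, it is $rN(|D|-1)$ for the link test, and it is $W$ between windows. All allowances are at most $W$.

Finally, set $d=W$ and add $W$ clock variables. Fix their values in every stage so that exactly $W-b$ of them change in a transition with allowance $b$. ◇

This is an instance of Multistage CSP($\Gamma$) with $O((N+g)\ell)$ variables and $k+2$ stages per check.

**Lemma 4.4.** *If the instance has a solution, then some assignment passes all checks. If a proper assignment passes all checks, then the instance has a solution.*

*Proof.* (⇒) The control blocks are larger than $d$, so they never change. Since $\Delta\ge2$, the light variables are constant in stages $0,\dots,k$ of a window. As in Lemma 3.4, these values pass the first $k$ tests.

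Consider an equation $A=B$ of the link test that fails under these values. In the transition to stage $k+1$, either its probe changes or $B$ is a light variable that changes. A light variable occurs in at most $\Delta$ equations of the link test, and changing it costs $\Delta$. So the number of failing equations is at most the allowance, and the link test is passed.

Suppose the guard is true. Lemmas 3.3 and 4.3 give $a_{e_i}=z^i_{e_i}=c_i$ for every $i$. The data constraints then exclude $F=\Omega$. Since $c\notin R$, they also exclude $e\in F\subseteq H$. The check is passed.

(⇐) Keep the control bits at the proper assignment, and use canonical gadget values in each window.

If the guard is false, all leaves of tree $i$ equal $\bar c_i$. Choose any solution of the data constraints. One exists by (H3) if $F\subseteq H$, and trivially if $F=\Omega$.

If the guard is true, then $e\in H\setminus F$, so $F\subseteq H\setminus\{e\}$. Choose the assignment from (H2).

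In both cases, all tests are passed by Lemmas 3.3 and 4.3. Thus the probes respect the allowances within a window. Between windows, allowance $W$ permits any change of light blocks and probes. ∎

*Proof of Theorem 4.1.* For part 1, assume $\varepsilon<1$ and put
$$\lambda=C\lceil\log(s+1)\rceil,\qquad p_0=2^\lambda,\qquad h=\alpha\lambda,\qquad\theta=\gamma\lambda.$$
Supply $R$, $c$, and $H$ as advice. By Lemmas 3.2 and 4.4, we can map $t=|H|T$ strings in polynomial time to an instance that has a solution exactly when one of them is in $L$. The number $t$ is polynomially bounded in $s$.

The parameter is at most $\pi p_0$ for an integer $\pi=O((s+\lambda)^B)$, with $B$ independent of $C$. By Observation 4.2 and (H1), the assumed compression has output length
$$O\big(\operatorname{NRD}(\pi^\alpha N)(\pi p_0)^{\gamma-\varepsilon}\big)\le t\cdot O\big(\pi^{\alpha r^*+\gamma}p_0^{-\varepsilon}\big).$$
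For large $C$ and $s$, this is less than $t$. Apply Lemma 2.1.

For part 2, consider a constraint in some stage. It is implied by the others exactly when they become unsatisfiable for each way of fixing its variables to a violating tuple. This takes constantly many calls to CSP($\Gamma$). Delete implied constraints one at a time. Each stage keeps its set of solutions and ends with at most $\operatorname{NRD}(n)$ constraints. Finally, replace $d$ by $\min\{d,n\}$. ∎

## 5 From Sparse to Dense Minimal No-Instances

We now turn to bounds that need no complexity assumption. A no-instance of M2SAT is *clause-minimal* if deleting any one clause from any one stage gives a yes-instance. Clauses are counted separately in each stage.

**Theorem 5.1.**

1. *There is a constant $C$ such that, for all $n\ge C$ and $\tau\ge C\log n$, some clause-minimal no-instance of M2SAT with $d=1$, at most $n$ variables, and at most $\tau$ stages has at least $n^2\tau/C$ clauses.*
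2. *Every clause-minimal no-instance of M2SAT with $d\ge1$ has at most $2^{O(\tau d)}n$ clauses.*

In the example, some variable $x_u$ is true at the start, and some variable $y_v$ is true at the end. Two flags force them to be true together in one of $T$ rounds. We forbid each such meeting by its own clause.

**Construction 5.** Take the window of Construction 3 for $q=1$ and a check with $F=\emptyset$. Its pointer consists of $h$ control bits. Its guard is one further control bit, which a unit clause makes true. By the proof of Lemma 3.4, every solution of this window has a leaf that is true throughout. Conversely, each leaf is the only true leaf in some solution.

Use two variable-disjoint copies as the first and last parts of the instance. Call their leaves $x_u$ and $y_v$, respectively. Add a variable $w$ and two flags $\xi,\zeta$ with twins.

Between the windows, place $T$ *rounds* of eight stages. Each of these stages locks all leaves and both flags, except as listed.

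| Stage | Not locked | Constraint on $w$ | Further clauses |
|---|---|---|---|
| 1 | all $y_v$ | $w\ne\xi$ | |
| 2 | | $w=1$ | |
| 3 | $\zeta$ | $w=1$ | |
| 4 | | $w=1$ | $(\neg\xi\vee\zeta)$, and $(\neg x_u\vee\neg y_v)$ for all $u,v$ |
| 5 | all $x_u$ | $w=\zeta$ | |
| 6 | | $w=1$ | |
| 7 | $\xi$ | $w=1$ | |
| 8 | | $w=1$ | $(\neg\zeta\vee\xi)$ |

Insert a copy of stage 2 before the first round. Add the clause $(\zeta)$ to stage 4 of the last round, and set $d=1$. Call the $N^2T$ clauses $(\neg x_u\vee\neg y_v)$ *meeting clauses*. ◇

**Lemma 5.2.** *Construction 5 gives a no-instance. Deleting any one meeting clause gives a yes-instance.*

*Proof.* Suppose there is a solution. Choose $x_u$ true in the first window and $y_v$ true in the last. Let $\xi_j$ be the value of $\xi$ in stage 1 of round $j$, and let $\zeta_j$ be the value of $\zeta$ in stage 4. The locks and the two implications give
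$$\xi_j\le\zeta_j\le\xi_{j+1}.$$
Since $\zeta_T=1$, there is a first round $j$ with $\zeta_j=1$.

In every earlier round, $w=0$ in stage 5. So $w$ uses the budget on entering and on leaving that stage. As $x_u$ is locked in all other stages so far, it is still true in stage 4 of round $j$.

In every later round, $\xi=1$ and hence $w=0$ in stage 1. By the same argument, $y_v$ does not change after stage 4 of round $j$, so it is already true there. This violates a meeting clause.

Now delete $(\neg x_u\vee\neg y_v)$ from round $j$. Choose solutions of the two windows whose only true leaves are $x_u$ and $y_v$. Outside its own window, every window variable other than a leaf or its twin keeps the value it has at the nearer end of that window.

Start with $\xi=\zeta=0$, $w=1$, all $y$-leaves false, and the twins set accordingly. In rounds before $j$, change only $w$, on entering and leaving stage 5. On entering the eight stages of round $j$, flip in turn
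$$y_v,\quad y_v',\quad\zeta,\quad\zeta',\quad x_u,\quad x_u',\quad\xi,\quad\xi'.$$
In later rounds, change only $w$, on entering and leaving stage 1.

All locks and all constraints on $w$ and the flags hold. All $y$-leaves are false before round $j$, and all $x$-leaves are false after it. So only the deleted meeting clause would be violated. ∎

For the upper bound, we use a theorem of Baswana, Choudhary, and Roditty [2]. For every digraph $G$, vertex $z$, and integer $k\ge0$, there is a subgraph $G_z$ with at most $2^k|V(G)|$ arcs and the following property. After deleting any set of at most $k$ arcs, the same vertices are reachable from $z$ in $G_z$ as in $G$.

*Proof of Theorem 5.1.* Construction 5 has $O(N)$ variables and $8T+O(\log N)$ stages. For large $C$, we can therefore choose $N=\Theta(n)$ and $T=\Theta(\tau)$ within the stated limits. Delete clauses until the no-instance is minimal. By Lemma 5.2, all $N^2T$ meeting clauses remain. This proves part 1.

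For part 2, put $K=(\tau-1)d$. Write stage $i$ on its own copies $x^i$ of the variables, and add the *links* $x^i=x^{i+1}$. Let $G$ be the implication digraph of this 2-CNF formula. It has $2n\tau$ vertices, and each link contributes four arcs.

Call a set of links *admissible* if it has at most $d$ links per transition. By [1], the instance has no solution exactly when, for every admissible $S$, some literal and its negation lie in one strong component of $G-S$.

By minimality, some assignment $f$ of the copies violates just one stage clause and at most $K$ links. Let $Z$ be the set of literals on the variables of these constraints. Then $|Z|\le4(K+1)$.

For each $z\in Z$, apply the cited theorem with $k=4K$, both to $G$ and to its reverse. Keep only the stage clauses that contribute an arc to one of these subgraphs. Their number is at most
$$2\cdot4(K+1)\cdot2^{4K}\cdot2n\tau=2^{O(\tau d)}n.$$

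We claim that the result is still a no-instance. Let $S$ be admissible, and take a closed walk in $G-S$ through a literal and its negation. One of these two literals is true under $f$ and the other is false. So the walk contains an arc from a true literal to a false one.

That arc belongs to a constraint violated by $f$, so its tail $z$ is in $Z$. The subgraphs preserve reachability to and from $z$ after deleting $S$. Hence the two literals remain in one strong component, which proves the claim. By minimality, every clause was kept. ∎

## 6 Conclusion

Each stage of Multistage 2-SAT is easy on its own, and for $d=1$ neighboring stages have almost the same solution. Still, unless NP ⊆ coNP/poly, no preprocessing achieves a better exponent than removing repeated clauses and unused variables. For rules that only delete clauses, the $O(n^2\tau)$ bound is unconditionally optimal up to a constant factor once $\tau\ge C\log n$.

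Our lower bound for general constraint languages uses a large budget to move between distant witnesses. We leave open whether some language with equality and constants has a smaller kernel exponent for $d=1$ than for unbounded $d$.
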